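# Three Autocovariances Identify Every Stable VAR(1) Model from Temporally Aggregated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series are recorded as sums or averages over $k$ steps of a faster causal process. When that process is a first-order vector autoregression (VAR), Gong et al. (2017) showed that its transition matrix is identifiable, up to a sign ambiguity, if $k$ is known, the matrix is invertible, and the noise terms are independent, non-Gaussian and differently distributed. We show that second moments are enough. For every stable transition matrix, every positive definite noise covariance and every known $k$, the autocovariances of the aggregated series at lags 0, 1 and 2 determine both matrices by an explicit formula. No parameter value is excluded and no sign ambiguity remains. The same covariances determine $k$ if the transition matrix is invertible. With independent non-Gaussian noise, the distribution of the data determines $k$ whenever the matrix is nonzero. We also show that time averaging removes the aliasing of continuous-time systems. Finally, we give a closed-form estimator that attains the minimax rate $k\sqrt{n/T}$ for $T$ observations in dimension $n$.

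## 1 INTRODUCTION

Causal analysis of time series is simplest when the variables are measured as often as they interact. In economics, neuroscience and climate science they are usually measured less often, and a model fitted at the measurement frequency can misstate the causal relations (Marcellino, 1999; Breitung & Swanson, 2002; Fan et al., 2024). One then wants to know what the slow measurements reveal about the fast process.

Slow measurements commonly arise in two ways. *Subsampling* records every $k$th value, and *temporal aggregation* records the sum or average of each block of $k$ values. If the fast process is a VAR(1) with transition matrix $A$, the autoregressive part of either series is $A^k$, which has many $k$th roots. This is the aliasing problem. For subsampled data it was studied by Phillips (1973) and Hansen & Sargent (1983) in continuous time, and by Palm & Nijman (1984) and Nijman & Palm (1990) in discrete time.

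One line of work resolves aliasing with non-Gaussian noise. Gong et al. (2015) did so for subsampled data, and Tank et al. (2019) added instantaneous effects and mixed frequencies. For aggregated data, the closest result to ours is Theorem 1 of Gong et al. (2017). It takes $k$ as known and the noise components as independent and non-Gaussian. It also uses an invertible lagged covariance (their assumption A1), stability (A2), and distinctness and regularity of the noise distributions (A3). Its conclusion is that a competing matrix satisfies $A'-I=(A-I)D$ for a diagonal sign matrix $D$. Further conditions on the self influences or on the asymmetry of the noise give $D=I$. That paper regards the Gaussian case as usually unidentifiable and leaves unknown $k$ to future work.

A second line of work uses only second moments. Anderson et al. (2016) proved identifiability for generic parameters when some variables are observed at the fast rate. Christensen et al. (2024) gave conditions for local identification in continuous time. For a single series, Palm & Nijman (1984) noticed that aggregation with $k=2$ removes the sign ambiguity left by subsampling. Mlikota (2026) studied univariate autoregressions of any order whose roots have distinct nonzero $k$th powers. He excluded that sign ambiguity for all even $k$, proved identifiability from aggregates when $k=2$ or when the roots are real and $k$ is odd, and showed that $k$ is generically identifiable. The one-dimensional case of our Theorem 1 is therefore known. We know of no earlier result that identifies every multivariate VAR(1) from its aggregates.

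This paper proves such a result. Of the conditions that Gong et al. (2017) place on the process, we keep only stability, and we need the noise only to be white with a nonsingular covariance (Theorem 1). We then remove the assumption that $k$ is known (Theorem 2) and treat continuous time (Theorem 3). The method avoids taking a root of $A^k$. We find two matrices that survive aggregation and show that together they are global coordinates on the set of stable models.

These coordinates also yield an estimator, and we determine the minimax rate in $k$, the dimension and the sample size (Theorem 4). The device of describing a stable VAR by a contraction and transforming its singular values is due to Ansley & Kohn (1986); see also Heaps (2023). Their contraction is a partial autocorrelation matrix of the fast process, whereas ours can be computed from the aggregated series.

## 2 EFFECT OF AGGREGATION ON SECOND MOMENTS

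Let the causal process in $\mathbb R^n$ be

$$x_t=Ax_{t-1}+e_t,\qquad t\in\mathbb Z. \tag{1}$$

Every discrete-time model below, whether true or competing, satisfies two assumptions.

**B1.** The matrix $A$ is stable, meaning that its eigenvalues lie in the open unit disc, and $x_t=\sum_{m\ge0}A^me_{t-m}$.

**B2.** The vectors $e_t$ have mean zero, are serially uncorrelated, and have a common covariance $\Sigma\succ0$.

The noise may be Gaussian and its components may be correlated. We write $M^+$ for the Moore–Penrose inverse, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. Matrix square roots are positive definite.

### 2.1 WITH A FINITE $k$

The observations and their autocovariances are

$$\tilde x_t=\sum_{i=1}^k x_{(t-1)k+i},\qquad C_h=\mathbb E[\tilde x_{t+h}\tilde x_t^\top]. \tag{2}$$

Using averages instead of sums only rescales the noise.

The covariance $P\succ0$ of $x_t$ is the unique solution of $P-APA^\top=\Sigma$, and $\mathbb E[x_{t+m}x_t^\top]=A^mP$ for $m\ge0$. Put $G=(I-A)^{-1}P$. Expanding with $(I-A)G=P$ gives

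$$(I-A)(G+G^\top-P)(I-A)^\top=P-APA^\top. \tag{3}$$

Our analysis rests on the two matrices

$$\begin{aligned}
\Omega&=\sum_{m\in\mathbb Z}\mathbb E[x_mx_0^\top]=G+G^\top-P=(I-A)^{-1}\Sigma(I-A)^{-\top},\\
N&=\sum_{m\ge1}m\,\mathbb E[x_mx_0^\top]=A(I-A)^{-2}P.
\end{aligned} \tag{4}$$

The first is the long-run covariance. Write $W=k\Omega$.

**Proposition 1.** *The autocovariances of the aggregated series are*

$$C_0=W-(I-A^k)N-N^\top(I-A^k)^\top,\qquad C_h=A^{k(h-1)}(I-A^k)^2N\quad(h\ge1). \tag{5}$$

*The matrices $N$ and $W$ can be computed from them, without knowing $k$, by*

$$X=C_1(C_1-C_2)^+,\qquad N=X^2C_1,\qquad W=C_0+XC_1+(XC_1)^\top. \tag{6}$$

*Proof.* Equation (5) is a standard calculation. For $h\ge1$,

$$C_h=\sum_{i,j=1}^kA^{hk+i-j}P=A^{k(h-1)+1}\Big(\sum_{m=0}^{k-1}A^m\Big)^2P=A^{k(h-1)}(I-A^k)^2N.$$

Hence $\sum_{h\ge1}C_h=(I-A^k)N$. Each of the $k$ terms of $\tilde x_0$ contributes $\Omega$ to $\sum_{h\in\mathbb Z}C_h$, so this sum is $W$. This gives $C_0$.

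The matrices $A$, $N$, $C_1$ and $D=C_1-C_2=(I-A^k)C_1$ have the same range, and $I-A^k$ maps this range onto itself. Now $X=(I-A^k)^{-1}DD^+$, and $DD^+$ is the orthogonal projection onto the range. Thus $XC_1=(I-A^k)N$ and $X^2C_1=N$, which gives (6). ∎

By (5), assumption A1 of Gong et al. (2017), that $C_h$ is invertible for some $h\ge1$, holds exactly when $A$ is invertible.

### 2.2 IN CONTINUOUS TIME

When $k\to\infty$ with $A=e^{F/k}$, the corresponding model is the stationary Ornstein–Uhlenbeck process observed through its time averages:

$$dx(s)=Fx(s)\,ds+dw(s),\qquad \tilde x_t=\int_{t-1}^tx(s)\,ds. \tag{7}$$

Here the eigenvalues of $F$ have negative real parts, and $w$ is a Brownian motion with covariance $\Sigma\succ0$.

The covariance $P\succ0$ of $x(s)$ solves $FP+PF^\top=-\Sigma$, and the autocovariance at lag $s\ge0$ is $e^{Fs}P$. Replacing sums by integrals in the proof of Proposition 1 gives (5) with $e^F$ in place of $A^k$ and with

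$$G=-F^{-1}P,\qquad N=F^{-2}P,\qquad W=G+G^\top=F^{-1}\Sigma F^{-\top}. \tag{8}$$

So (6) holds unchanged.

## 3 IDENTIFIABILITY OF $A$ AND $k$

By Proposition 1, it remains to ask how much $N$ and $W$ say about the causal process. The proofs for this section and the next are in the Appendix.

### 3.1 IDENTIFIABILITY WITH KNOWN $k$

**Proposition 2.** *The map $(A,\Sigma)\mapsto(N,\Omega)$ in (4) is a bijection from the pairs with $A$ stable and $\Sigma\succ0$ onto the pairs with $N\in\mathbb R^{n\times n}$ and $\Omega\succ0$. Its inverse is given by*

$$Z=\Omega^{-1/2}N\Omega^{-1/2},\qquad Q=2Z\big[I+(I+4Z^\top Z)^{1/2}\big]^{-1}, \tag{9}$$

$$A=\Omega^{1/2}(I+Q)^{-1}Q\,(I+Q^\top)\,\Omega^{-1/2},\qquad \Sigma=(I-A)\Omega(I-A)^\top. \tag{10}$$

In (9), $Q$ is obtained from $Z$ by replacing each singular value $\zeta$ with

$$\phi(\zeta)=\frac{2\zeta}{1+\sqrt{1+4\zeta^2}}\in[0,1).$$

The function $\phi$ is the inverse of $s\mapsto s/(1-s^2)$ on $[0,1)$. For $\zeta>0$ it equals $\exp(-\operatorname{arsinh}\frac1{2\zeta})$.

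The two propositions give our main result.

**Theorem 1.** *Let $\tilde x_t$ be generated by (1) and (2) under B1 and B2. If a model $(A',\Sigma')$ with the same aggregation factor has the same $C_0,C_1,C_2$, then $A'=A$ and $\Sigma'=\Sigma$. Both matrices are obtained from (6), (9) and (10) with $\Omega=W/k$.*

The theorem includes singular matrices, such as those of acyclic graphs without self-loops. It also includes matrices for which $A^k$ has a continuum of $k$th roots.

### 3.2 IDENTIFIABILITY WITH UNKNOWN $k$

Let $\mathcal K$ be the set of integers $l\ge1$ for which some model with aggregation factor $l$ has the observed $C_0,C_1,C_2$. For every $l\ge1$, let $(A_l,\Sigma_l)$ be the pair that Proposition 2 assigns to $(N,W/l)$. Let $\zeta_1\ge\dots\ge\zeta_n$ be the singular values of $W^{-1/2}NW^{-1/2}$. All these quantities are determined by $C_0,C_1,C_2$.

We call a noise process *independent* if its entries $e_{t,i}$ are mutually independent and their distributions depend only on $i$.

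**Theorem 2.** *Let $\tilde x_t$ be generated by (1) and (2) under B1 and B2.*

*(i) We have $l\in\mathcal K$ if and only if $A_l^{\,l}C_1=C_2$. In that case $(A_l,\Sigma_l)$ is the only compatible pair with factor $l$, and it reproduces every $C_h$.*

*(ii) If $A$ is invertible, then $\mathcal K=\{k\}$, so $C_0,C_1,C_2$ determine $(A,\Sigma,k)$. The factor $k$ is the unique solution $l>0$ of*

$$\sum_{i=1}^n l\,\operatorname{arsinh}\frac1{2l\zeta_i}=\log\frac{|\det C_1|}{|\det C_2|}. \tag{11}$$

*(iii) The set $\mathcal K$ is finite if and only if $A\ne0$.*

*(iv) Suppose the noise is independent and that, for at least one $i$, $e_{t,i}$ is non-Gaussian and the $i$th column of $A$ is nonzero. If a model with matrix $A'$, factor $l$ and independent noise gives the process $\tilde x$ the same distribution, then $l=k$ and $A'=A$.*

Thus the knowledge of $k$ assumed by Gong et al. (2017) is redundant for two separate reasons. Their assumption A1 determines $k$ by part (ii). Their independent non-Gaussian noise determines $k$ for every $A\ne0$ by part (iv).

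### 3.3 IDENTIFIABILITY IN CONTINUOUS TIME

Observations of $x(s)$ at integer times need not determine $F$ (Phillips, 1973; Hansen & Sargent, 1983). Time averages always do.

**Theorem 3.** *In model (7), $C_0,C_1,C_2$ determine $F$ and $\Sigma$. Let $Z=W^{-1/2}NW^{-1/2}$ have polar decomposition $Z=HR$, with $H\succ0$ and $R$ orthogonal. Then*

$$F=-W^{1/2}(I+R^\top)^{-1}Z^{-1}W^{-1/2},\qquad \Sigma=FWF^\top. \tag{12}$$

*Moreover, no model (1)–(2) with a finite aggregation factor has the same $C_0,C_1,C_2$.*

## 4 ESTIMATING $A$ FROM AGGREGATED DATA

We now take $k$ as known and observe $\tilde x_1,\dots,\tilde x_T$.

### 4.1 A CLOSED-FORM ESTIMATOR

The only discontinuous step in Theorem 1 is the pseudoinverse in (6), which we regularize with a threshold $\delta>0$.

1. Compute $\hat C_h=\frac1{T-2}\sum_{t=1}^{T-2}\tilde x_{t+h}\tilde x_t^\top$ for $h=0,1,2$.
2. Put $\hat D=\hat C_1-\hat C_2$, and obtain $\hat D_\delta$ by setting its singular values that are at most $\delta$ to zero.
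3. Put $\hat X=\hat C_1\hat D_\delta^+$, $\hat N=\hat X^2\hat C_1$ and $\hat\Omega=[\hat C_0+\hat X\hat C_1+(\hat X\hat C_1)^\top]/k$.
4. If $\hat\Omega\succ0$, compute $\hat A$ from (9) and (10). Otherwise put $\hat A=0$.

The cost is $O(Tn^2)$ operations and a fixed number of $n\times n$ matrix decompositions. By Proposition 2, $\hat A$ is always stable.

### 4.2 THE MINIMAX RATE

Fix $\kappa\ge2$. Let $\mathcal M_\kappa$ be the class of models with $\Sigma\succeq\kappa^{-1}I$, $P\preceq\kappa I$ and $e_t=L\xi_t$, where $LL^\top=\Sigma$. The entries $\xi_{t,i}$ are independent, with mean zero, variance one and $\mathbb E\exp(\xi_{t,i}^2/\kappa^2)\le2$. Every stable Gaussian model belongs to $\mathcal M_\kappa$ for some $\kappa$. The class imposes no lower bound on the singular values of $A$ and no separation of its eigenvalues.

**Theorem 4.** *There are constants $c,K>0$, depending only on $\kappa$, for which the following statements hold for all $n$, $k$ and $T$.*

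*(i) Let $\eta\ge n$ and $\delta=k\sqrt{\eta/T}\le c$. For every model in $\mathcal M_\kappa$, with probability at least $1-e^{-\eta}$,*

$$\|\hat A-A\|\le K\,k\sqrt{\eta/T}.$$

*(ii) For every estimator $\check A$ there is a model in $\mathcal M_\kappa$, with independent Gaussian noise, under which*

$$\|\check A-A\|\ge c\min\{1,\;k\sqrt{n/T}\}$$

*with probability at least $1/2$.*

The zero estimator has error at most $\kappa$, so the minimax rate is $\min\{1,k\sqrt{n/T}\}$. A small error $\varepsilon$ therefore takes of the order of $k^2n/\varepsilon^2$ observations. Gong et al. (2017) found that self-loops are lost as $k\to\infty$ with $A$ fixed. Theorem 4 quantifies this loss: in fixed dimension, uniformly consistent estimation of $A$ is possible exactly when $T/k^2\to\infty$.

## 5 EXAMPLES

### 5.1 AGGREGATION VERSUS SUBSAMPLING

Identify $\mathbb R^2$ with $\mathbb C$ and let $A$ be multiplication by $a\in\{\pm\frac12,\pm\frac{\mathrm i}2\}$. Take Gaussian noise with $\Sigma=\frac34I$, and $k=4$. All four models have $P=I$ and $A^4=I/16$, so their subsampled series have the same distribution.

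Aggregation separates them, because $N=a/(1-a)^2$ takes the four values $2$, $-2/9$ and $(-8\pm6\mathrm i)/25$. For $a=\mathrm i/2$, we have $\Omega=3/5$ and $Q=(-4+3\mathrm i)/10$. Formula (10) returns $Q(1+\bar Q)/(1+Q)=\mathrm i/2$.

### 5.2 SHARPNESS OF THE CONDITIONS

**Lag 2 is needed.** For $n=1$, $k=2$ and $A=a$, we have $C_1/C_0=a(1+a)/2$. With suitable noise variances, $a=-1/4$ and $a=-3/4$ give the same $C_0$ and $C_1$.

**Stability cannot be omitted.** If $A=-I$ and $k=2$, then $\tilde x_t=e_{2t}$. This is white noise, as it is for $A=0$.

**Invertibility cannot be omitted from Theorem 2(ii).** Take $W=I$ and $N=uv^\top$, where $u,v\in\mathbb R^2$ are unit vectors with $v^\top u=\gamma$. Put $s_l=\phi(l)$. By (13) in the Appendix, $A_l$ acts on its range as multiplication by

$$b_l=\frac{s_l(s_l+\gamma)}{1+\gamma s_l}.$$

The difference $b_2^2-b_3^3$ is positive at $\gamma=-s_3$ and negative at $\gamma=-s_2$, so it vanishes at some $\gamma$ between them. By Theorem 2(i), the models with factors 2 and 3 then have the same autocovariances, although $b_2<0<b_3$. One change of coordinates makes both $\Sigma_2$ and $\Sigma_3$ diagonal. The example can therefore be realized with independent Gaussian noise, so non-Gaussianity cannot be omitted from part (iv) either.

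**The first-order assumption is needed.** Take independent noise with any distributions, let $0\le d<k$, and put

$$x_{t,1}=e_{t,1},\qquad x_{t,2}=x_{t-d,1}-x_{t-d-1,1}+e_{t,2}.$$

Then $\tilde x_t$ is the block sum of the noise plus $(0,\;e_{tk-d,1}-e_{(t-1)k-d,1})^\top$. Permuting the noise within each block shows that the distribution of $\tilde x$ does not depend on $d$. For $k\ge2$, the values $d=0,1$ give indistinguishable VAR models of order at most two. For $k\ge3$, the values $d=1,2$ give indistinguishable models of order at most three with no instantaneous effects.

## 6 CONCLUSION

We have shown that three autocovariances of an aggregated series determine any stable first-order VAR in closed form. They also determine the aggregation factor when the transition matrix is invertible, and independent non-Gaussian noise extends this to all nonzero matrices. The cost of aggregation is statistical: it multiplies the required number of observations by $k^2$. Our lower bound concerns the worst case and does not exclude faster rates for particular non-Gaussian distributions. We have also not determined the best dependence of the constants on $\kappa$.

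## APPENDIX: PROOFS

### A.1 PROOF OF PROPOSITION 2 AND THEOREM 1

For invertible $L$, replacing $(A,\Sigma)$ by $(LAL^{-1},L\Sigma L^\top)$ replaces $(N,\Omega)$ by $(LNL^\top,L\Omega L^\top)$. Taking $L=\Omega^{-1/2}$, we may assume that $\Omega=I$ and $Z=N$.

*Uniqueness.* Let $(A,\Sigma)$ have $\Omega=I$. By (4), $G+G^\top=I+P\succ0$, so $G$ is invertible. Define $Q=G^{-\top}-I$. Then

$$G^{-\top}PG^{-1}=G^{-\top}+G^{-1}-G^{-\top}G^{-1}=I-QQ^\top.$$

The left side is positive definite, so $\|Q\|<1$. Since $I-A=PG^{-1}$ and $G^\top=(I+Q)^{-1}$, we obtain

$$I-A=(I+Q)^{-1}(I-QQ^\top),\qquad A=(I+Q)^{-1}Q(I+Q^\top).$$

Using $(I+Q^\top)G=I$, it follows that

$$N=(I-A)^{-1}AG=(I-QQ^\top)^{-1}Q.$$

Thus $N$ is obtained from $Q$ by replacing each singular value $s$ with $s/(1-s^2)$. Hence $Q$ is given by (9) and $A$ by (10). The formula for $\Sigma$ follows from (4).

*Existence.* Given any $N$, define $Q$ by (9). Then $\|Q\|<1$ and $N=(I-QQ^\top)^{-1}Q$. Put

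$$G=(I+Q^\top)^{-1},\qquad P=G^\top(I-QQ^\top)G\succ0,\qquad A=I-PG^{-1}.$$

The expansion above shows that $G+G^\top-P=I$. Also $I-A$ is invertible and $(I-A)G=P$. Identity (3) therefore gives

$$\Sigma:=P-APA^\top=(I-A)(I-A)^\top\succ0.$$

If $v^*A=\lambda v^*$ with $v\ne0$, then $(1-|\lambda|^2)v^*Pv=v^*\Sigma v>0$. So $A$ is stable and $P$ is the covariance of the model $(A,\Sigma)$. This model has $\Omega=I$, and by the uniqueness calculation it has the prescribed $N$. This proves Proposition 2.

Two models with the same $k$ and the same $C_0,C_1,C_2$ have the same $N$ and $\Omega=W/k$ by (6). Proposition 2 now gives Theorem 1. ∎

### A.2 PROOF OF THEOREM 2

*Part (i).* By (6), a compatible model with factor $l$ has coordinates $(N,W/l)$. It is therefore $(A_l,\Sigma_l)$, and (5) gives $A_l^{\,l}C_1=C_2$.

Conversely, suppose that $A_l^{\,l}C_1=C_2=A^kC_1$. The matrices $A_l$, $A$, $N$ and $C_1$ have a common range. It is invariant under $A_l^{\,l}$ and $A^k$, and these two matrices agree on it. So (5) gives the same $C_h$ for both models and all $h$.

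*Part (ii).* Here $C_1$, $C_2$ and $N$ are invertible. In (10), $\det(I+Q^\top)=\det(I+Q)$, so $\det A=\det Q$. The matrix $Z$ belonging to $(N,W/l)$ has singular values $l\zeta_i$. Hence

$$-\log|\det A_l^{\,l}|=-l\sum_{i=1}^n\log\phi(l\zeta_i)=\sum_{i=1}^nl\operatorname{arsinh}\frac1{2l\zeta_i}.$$

By part (i), every $l\in\mathcal K$ solves (11). The function $\operatorname{arsinh}(y)/y$ is strictly decreasing for $y>0$, so the left side of (11) is strictly increasing in $l$. Since $k\in\mathcal K$, it is the only solution.

*Part (iii).* If $A=0$, then $C_1=C_2=0$, and every $l$ belongs to $\mathcal K$ by part (i).

Now let $A$ have rank $r\ge1$. Take a singular value decomposition

$$W^{-1/2}NW^{-1/2}=U\operatorname{diag}(\zeta_1,\dots,\zeta_r)V^\top,$$

where $U$ and $V$ have $r$ orthonormal columns. Put $E=V^\top U$, so that $\|E\|\le1$. For real $\tau$, let $S(\tau)$ be diagonal with entries $\exp(-\operatorname{arsinh}\frac{\tau}{2\zeta_i})$, $i\le r$.

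The matrix $Q$ belonging to $(N,W/l)$ is $USV^\top$ with $S=S(1/l)$. It satisfies $Q(I+Q^\top)U=US(E+S)$ and $(I+Q)U=U(I+SE)$. Thus

$$A_lW^{1/2}U=W^{1/2}UB_l,\qquad B_l=(I+SE)^{-1}S(E+S). \tag{13}$$

The columns of $W^{1/2}U$ form a basis of the range of $C_1$. By part (i), $l\in\mathcal K$ if and only if $B_l^{\,l}=B_k^{\,k}$.

Let $\beta=|\det B_k|^k$, which is less than 1 by stability. The functions

$$p(\tau)=\det[S(\tau)(E+S(\tau))],\qquad q(\tau)=\det[I+S(\tau)E]$$

are real analytic on $\mathbb R$. They satisfy $p(\tau)^2=\beta^{2\tau}q(\tau)^2$ at $\tau=1/l$ for every $l\in\mathcal K$. Suppose $\mathcal K$ is infinite, so that these points accumulate at 0. We claim that $p$ vanishes identically.

If $\beta=0$, this follows from the identity theorem. If $\beta>0$, the identity theorem gives $p^2=\beta^{2\tau}q^2$ on $\mathbb R$. Since $|q|\le2^r$ for $\tau>0$, $p(\tau)$ decays exponentially as $\tau\to\infty$. For $\sigma>0$ we have $S(1/\sigma)=\operatorname{diag}(\phi(\sigma\zeta_i))$, and $\phi$ is analytic at 0. So $p(1/\sigma)$ extends analytically to $\sigma=0$, where all its Taylor coefficients vanish. Hence $p(\tau)=0$ for large $\tau$, and therefore for all $\tau$.

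For $\tau<0$, however, every diagonal entry of $S(\tau)$ exceeds 1. Then $E+S(\tau)$ is invertible and $p(\tau)\ne0$. This contradiction proves part (iii).

*Part (iv).* We use two classical facts from Kagan et al. (1973). They also underlie the independent component arguments of Gong et al. (2015, 2017).

(a) Let $v_1,\dots,v_m$ be nonzero, pairwise non-proportional vectors. If continuous functions $f_a$ satisfy $\sum_af_a(v_a^\top\tau)=0$ for $\tau$ near 0, then each $f_a$ is a polynomial near 0. (For each $b\ne a$, take a finite difference in a direction orthogonal to $v_b$ but not to $v_a$. This leaves a vanishing iterated difference of $f_a$.)

(b) If the logarithm of a characteristic function is a polynomial near 0, the distribution is Gaussian, possibly degenerate. This is Marcinkiewicz's theorem.

We first describe the response of $\tilde x$ to one shock. Let $u_a$ be the $a$th coordinate vector and $c_a=(I-A)^{-1}u_a$. Block 0 consists of the times $1-j$ with $1\le j\le k$. A unit shock in channel $a$ at time $1-j$ contributes $(I-A^{j+mk})c_a$ to $\tilde x_0+\dots+\tilde x_m$. Its contributions to $\tilde x_0,\tilde x_1,\dots$ therefore have generating function

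$$g_{aj}(z)=c_a-(1-z)(I-zA^k)^{-1}A^jc_a.$$

We have $g_{aj}(0)=(I-A^j)c_a\ne0$ and $g_{aj}(1)=c_a$. The $c_a$ are linearly independent, so two responses can be proportional only if they belong to the same channel and are equal.

If $Au_a=0$, all responses of channel $a$ are constant in $z$. If $Au_a\ne0$, then $g_{a1}$ is nonconstant. In that case it also differs from every $g_{aj}$ with $j\ge2$, because

$$g_{aj}(0)-g_{a1}(0)=(I-A^{j-1})Ac_a\ne0.$$

The same statements hold for the second model, whose quantities we mark with primes.

Next we reduce to a finite mixture. Put $\pi(z)=\det(I-zA^k)\det(I-zA'^{\,l})$. All the products $\pi g_{aj}$ and $\pi g'_{aj}$ are polynomials with nonzero constant term. Let $d$ bound their degrees. Apply the filter with lag polynomial $\pi$ to $\tilde x$, and stack the outputs at times $-d,\dots,d$ in a vector $y$. In each model, $y$ is a finite linear combination of independent shocks.

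A shock in block $s$ affects the output at time $s$ and at no time outside $[s,s+d]$. So the shocks in block 0 are exactly those whose coefficient vectors in $y$ vanish at times $-d,\dots,-1$ but not at time 0. These vectors list all the coefficients of $\pi g_{aj}$ or $\pi g'_{aj}$. None is proportional to a nonzero coefficient vector from another block of either model.

Let $\psi_a$ and $\psi'_a$ be the log characteristic functions of the noise near 0. Write $\sim$ for equality near 0 up to a polynomial. Equate the two expressions for the log characteristic function of $y$, collect terms with proportional coefficient vectors, and apply (a).

For the channel $i$ in the statement, $\psi_i\not\sim0$ by (b). Hence each $g_{ij}$ has a counterpart $g'_{i'j'}=\lambda g_{ij}$ with $\lambda\ne0$. Evaluating at $z=1$ gives $c'_{i'}=\lambda c_i$, so $i'$ and $\lambda$ do not depend on $j$.

Put $\chi(\tau)=\psi'_{i'}(\lambda\tau)$. For each function $g$ among the $g_{ij}$ and the $g'_{i'j'}/\lambda$, let $m(g)$ count the $j$ with $g_{ij}=g$, and let $m'(g)$ count the $j'$ with $g'_{i'j'}=\lambda g$. Fact (a) gives

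$$m(g)\,\psi_i\sim m'(g)\,\chi.$$

Summing over the distinct $g$ gives $k\psi_i\sim l\chi$. Since $m(g_{i1})=1$, we also have $\psi_i\sim m'(g_{i1})\chi$. Therefore $\chi\not\sim0$, $m'(g_{i1})\ge1$, and $l=m'(g_{i1})\,k\ge k$.

Channel $i'$ of the second model is non-Gaussian, since $\chi\not\sim0$. It has the nonconstant response $\lambda g_{i1}$, so $A'u_{i'}\ne0$. We may therefore exchange the two models and obtain $k\ge l$. Thus $l=k$, and Theorem 1 gives $A'=A$. ∎

### A.3 PROOF OF THEOREM 3

By Section 2.2, the three covariances determine $N$ and $W$. After a change of coordinates we may assume $W=I$, so that $Z=N$ and $G+G^\top=I$. Then $G$ commutes with $G^\top$, and $R=G^{-\top}G$ is orthogonal. By (8),

$$N=GP^{-1}G=HR,\qquad H=GP^{-1}G^\top\succ0.$$

This is the polar decomposition of $N$, which is unique because $N$ is invertible. Now $I+R=G^{-\top}(G^\top+G)=G^{-\top}$, so $G=(I+R^\top)^{-1}$. Since $FN=-G$, the formula for $F$ follows. The formula for $\Sigma$ follows from (8).

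For the last claim, note that $G^{-1}+G^{-\top}=G^{-1}G^{-\top}$ and $C_2=e^FC_1$. Hence

$$\log\frac{|\det C_1|}{|\det C_2|}=-\operatorname{tr}F=\operatorname{tr}(PG^{-1})=\tfrac12\operatorname{tr}(G^{-\top}PG^{-1})=\tfrac12\operatorname{tr}H^{-1}=\sum_{i=1}^n\frac1{2\zeta_i}.$$

A discrete-time model with the same covariances would have an invertible transition matrix, because $C_1$ is invertible. Its factor would then solve (11). This is impossible, since $\operatorname{arsinh}y<y$ for $y>0$. ∎

### A.4 PROOF OF THEOREM 4

Throughout, $O(\cdot)$ denotes a bound with a constant depending only on $\kappa$. For matrices it refers to the operator norm.

*Part (i).* We have $\kappa^{-1}I\preceq\Sigma\preceq P\preceq\kappa I$ and

$$P^{-1/2}APA^\top P^{-1/2}=I-P^{-1/2}\Sigma P^{-1/2}\preceq(1-\kappa^{-2})I.$$

Hence $\|A^m\|\le\kappa(1-\kappa^{-2})^{m/2}$. It follows that $N$, $\Omega$, $\Omega^{-1}$, $X_0=(I-A^k)^{-1}$ and $Y=P^{-1}X_0P$ are all $O(1)$.

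*Step 1: the sample covariances.* The convolution that maps the sequence $\xi$ to the sequence $x$ has norm $O(1)$ on $\ell^2$, and block summation has norm $\sqrt k$. For unit vectors $u,v$ we can therefore write

$$u^\top\hat C_hv=\frac{(M_1\xi)^\top(M_2\xi)}{T-2},$$

where $M_1$ and $M_2$ have $T-2$ rows and norm $O(\sqrt k)$. Take $c\le1/2$, so that $T\ge4\eta\ge4$. The right side is then a quadratic form $\xi^\top M\xi$ with mean $u^\top C_hv$, $\|M\|=O(k/T)$ and $\|M\|_F=O(k/\sqrt T)$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for an absolute constant $c_0>0$,

$$\mathbb P\big(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>s\big)\le2\exp\Big(-c_0\min\Big\{\frac{s^2}{\kappa^4\|M\|_F^2},\frac{s}{\kappa^2\|M\|}\Big\}\Big).$$

It extends to our infinite sequence by truncation, since $M_1\xi$ and $M_2\xi$ converge in mean square. For $s=K_1\delta$ with $K_1\ge1$, the bound is at most $2e^{-c_1K_1\eta}$, where $c_1>0$ depends only on $\kappa$.

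The unit sphere has a $1/4$-net of at most $9^n$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. As $\eta\ge n$, a union bound with $K_1$ large shows that, with probability at least $1-e^{-\eta}$,

$$\hat C_h=C_h+O(\delta),\qquad h=0,1,2.$$

We work on this event from now on.

*Step 2: the regularized inverse.* Let $D=C_1-C_2$. Since $C_1=X_0D$, we have $\hat C_1=X_0\hat D+O(\delta)$. The matrices $\hat D\hat D_\delta^+$ and $\hat D_\delta^+\hat D$ are orthogonal projections. Also $\|\hat D_\delta^+\|\le1/\delta$ and $\|\hat D-\hat D_\delta\|\le\delta$. Therefore

$$\hat X=X_0\hat D\hat D_\delta^++O(1)=O(1),$$

$$\hat C_1-\hat X\hat D=\hat C_1(I-\hat D_\delta^+\hat D)=X_0(\hat D-\hat D_\delta)+O(\delta)=O(\delta).$$

The matrix $\hat X$ need not be close to $X_0$, but these two bounds suffice. Indeed, $DP^{-1}$ commutes with $X_0$, so $DY^j=X_0^jD$. In particular,

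$$DY=C_1,\qquad DY^2=(I-A^k)N,\qquad DY^3=N.$$

The bounds above give $\hat XD=DY+O(\delta)$. Applying this twice,

$$\hat X\hat C_1=DY^2+O(\delta),\qquad \hat X^2\hat C_1=DY^3+O(\delta).$$

Thus $\hat N=N+O(\delta)$ and $\hat\Omega=\Omega+O(\delta/k)$.

*Step 3: the inversion formula.* If $c$ is small, then $\hat\Omega\succ0$ and $\hat\Omega^{-1}=O(1)$. For symmetric $M,M'\succeq aI$ with $a>0$,

$$M^{1/2}-M'^{1/2}=\int_0^\infty e^{-sM^{1/2}}(M-M')e^{-sM'^{1/2}}\,ds,$$

so $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|/(2\sqrt a)$. For invertible matrices we also have $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$.

These facts give first $\hat Z=Z+O(\delta)$ and then $\hat Q=Q+O(\delta)$. Since $Z$ and $\hat Z$ are $O(1)$, the norms $\|Q\|=\phi(\|Z\|)$ and $\|\hat Q\|=\phi(\|\hat Z\|)$ are bounded away from 1. So $(I+Q)^{-1}$ and $(I+\hat Q)^{-1}$ are $O(1)$, and (10) gives $\hat A=A+O(\delta)$.

*Part (ii).* We construct many models with the same long-run covariance. Let $\varepsilon=c_2\min\{1,k\sqrt{n/T}\}$, where $c_2\le1/4$ is a small absolute constant.

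If $n\le4$, take the sixteen matrices $A=(j\varepsilon/16)I$, $j=1,\dots,16$.

If $n\ge5$, let $u_1$ be the first coordinate vector. By comparison of volumes, the unit ball of $u_1^\perp$ contains at least $2^{n-1}$ points $v$ at mutual distance at least $1/2$. For each of them take

$$A=I-\exp(\varepsilon J_v),\qquad J_v=vu_1^\top-u_1v^\top.$$

The matrix $J_v$ is skew-symmetric with norm $|v|$. So $\exp(\varepsilon J_v)$ is orthogonal and lies within $\varepsilon^2/2$ of $I+\varepsilon J_v$. Two of these matrices $A$ are therefore at distance at least $\varepsilon/2-\varepsilon^2\ge\varepsilon/4$.

In both cases we have $m\ge16$ matrices, with $\log m\ge n/2$. Each has norm at most $\varepsilon$ and rank at most 4, and their mutual distances are at least $\varepsilon/16$.

Give each model Gaussian noise with $\Sigma=(I-A)(I-A)^\top$, so that $\Omega=I$. This covariance is a multiple of $I$ between $\frac9{16}I$ and $I$, and $P\preceq\frac{16}{15}I$. All the models thus belong to $\mathcal M_\kappa$ and have independent noise.

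By (4) and the rank bound, $\|N\|_F=O(\varepsilon)$. By (5),

$$\|C_0-kI\|_F+2\sum_{h\ge1}\|C_h\|_F=O(\varepsilon).$$

The stacked vector $(\tilde x_1,\dots,\tilde x_T)/\sqrt k$ therefore has a block Toeplitz covariance $I+\Delta$ with $\|\Delta\|=O(\varepsilon/k)$ and $\|\Delta\|_F^2=O(T\varepsilon^2/k^2)$. For small $c_2$ we have $\|\Delta\|\le1/2$. The Kullback–Leibler divergence of its distribution from the standard Gaussian is then

$$\tfrac12\big[\operatorname{tr}\Delta-\log\det(I+\Delta)\big]\le\tfrac12\|\Delta\|_F^2=O(c_2^2n),$$

which is at most $\frac14\log m$ when $c_2$ is small.

Fano's inequality states that, if $m$ distributions each have divergence at most $b$ from a common distribution, every test among them has average error probability at least $1-(b+\log2)/\log m$. Here this bound is at least $1/2$. Apply it to the test that selects the candidate nearest to $\check A$. For one of the models, $\|\check A-A\|\ge\varepsilon/32$ with probability at least $1/2$. ∎

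## References

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32:793–826, 2016.

Ansley, C. F. and Kohn, R. A note on reparameterizing a vector autoregressive moving average model to enforce stationarity. *Journal of Statistical Computation and Simulation*, 24:99–106, 1986.

Breitung, J. and Swanson, N. R. Temporal aggregation and spurious instantaneous causality in multiple time series models. *Journal of Time Series Analysis*, 23:651–665, 2002.

Christensen, B. J., Neri, L., and Parra-Alvarez, J. C. Estimation of continuous-time linear DSGE models from discrete-time measurements. Manuscript, 2024. Earlier version: CREATES Research Paper 2022-12.

Fan, S., Gong, M., and Zhang, K. On the recoverability of causal relations from temporally aggregated i.i.d. data. In *ICML*, 2024.

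Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. Discovering temporal causal relations from subsampled data. In *ICML*, pp. 1898–1906, 2015.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. Causal discovery from temporally aggregated time series. In *UAI*, 2017.

Hansen, L. P. and Sargent, T. J. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 51:377–387, 1983.

Heaps, S. E. Enforcing stationarity through the prior in vector autoregressions. *Journal of Computational and Graphical Statistics*, 32:74–83, 2023.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Marcellino, M. Some consequences of temporal aggregation in empirical analysis. *Journal of Business and Economic Statistics*, 17:129–136, 1999.

Mlikota, M. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026. Another version is titled *Identifying the latent frequency of autoregressive dynamics*.

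Nijman, T. E. and Palm, F. C. Parameter identification in ARMA processes in the presence of regular but incomplete sampling. *Journal of Time Series Analysis*, 11:239–248, 1990.

Palm, F. C. and Nijman, T. E. Missing observations in the dynamic regression model. *Econometrica*, 52:1415–1435, 1984.

Phillips, P. C. B. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1:351–362, 1973.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

Tank, A., Fox, E. B., and Shojaie, A. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 106:433–452, 2019.
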